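\documentclass[12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\Kube}{\mathbf{K}}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\Comp}{\mathbf{C}}
\newcommand{\Int}{\mathbf{Z}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sN}{\mathsf{s}_N}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\half}{\tfrac12}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
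\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vs}{\varsigma}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Quantum field theory for low discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generating function $G(z)$ of a quadratic discrepancy $D_N$ of $N$ random
points has a diagrammatic expansion in $1/N$, derived for fixed $z$. Point sets
of Quasi Monte Carlo quality, however, correspond to negative $z$ of size almost
$N^2$. For the $L_2^*$-discrepancy and the periodic $L_2$-discrepancy in any
fixed dimension, we prove that the expansion of $\log G(z)$ holds to all orders,
uniformly for $1\le -z\le N^2/(\log N)^{2a}$, where $a$ depends only on the
dimension. We obtain the probability that $D_N\le t$, with relative error
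tending to zero, whenever $t\to0$ and $t\ge(\log N)^a/N$. This reaches Roth's
lower bound up to a power of $\log N$. In the same range we prove that the
integration error of a typical point set with $D_N\le t$ is asymptotically
Gaussian, with the variance predicted by Hoogland and Kleiss. Here the integrand
is bounded and satisfies a condition of Lindeberg type, and for the
$L_2^*$-discrepancy a bias is subtracted.
\end{abstract}

\section{Introduction}
Monte Carlo integration comes with a simple statement about its error: it is
nearly Gaussian, and its variance is known. Quasi Monte Carlo replaces the
random points by points that are spread more evenly \cite{nieder}, and gives up
this statement in exchange for a smaller error. Evenness is often measured by a
{\em quadratic discrepancy} $D_N$, which is $N$ times the squared integration
error averaged over a {\em problem class} of integrands \cite{woz}. For $N$
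random points $D_N$ is of order one. For the $L_2^*$-discrepancy in $s$
dimensions, the smallest possible value is of order $(\log N)^{s-1}/N$
\cite{roth}.

Hoogland and Kleiss proposed to regard a good point set as a typical member of
the ensemble of all point sets with its discrepancy \cite{hk1,hk3,kl}. This
raises two questions. How likely are random points to be this good? And how is
the integration error distributed if they are? Their answers were derived by
letting $N\to\infty$ at a fixed value $t$ of the discrepancy, and they
conjectured that the Gaussian error law found in their examples persists more
generally. To reach finite $N$, van Hameren and Kleiss wrote the generating
function $G(z)=\Ex[e^{zD_N}]$ as a path integral, with a perturbation series in
$1/N$ and with instantons at positive $z$ \cite{qft1}. The first corrections
were calculated in \cite{qft2}. All of this is done at fixed $t$ or fixed $z$.
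The point sets that motivate the questions have $t$ close to $1/N$, and for them
the saddle point of the Laplace inversion lies near $z=-N^2$.

The classical limit theorems do not cover this region. The distribution function
of the $L_2^*$-discrepancy, known to statisticians as the Cram\'er--von Mises
statistic, is within $\Ord(1/N)$ of its limit \cite{cc}, and there are
expansions with smaller absolute errors \cite{gotze}. The lower tail of the
limit is also well understood \cite{np}. That tail is smaller than $e^{-c/t}$,
so it is already below every power of $1/N$ when $t\log N\to0$. Local limit
theorems for point sets satisfying many constraints, such as that of \cite{klp},
need $N$ to exceed a high power of the number of constraints, whereas here the
two are almost equal. Gaussian error laws are known for special randomized
constructions, notably scrambled nets \cite{loh,owen}.

In this paper we answer both questions for the $L_2^*$-discrepancy and the
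periodic $L_2$-discrepancy, in every fixed dimension and for all $t\to0$ with
$t\ge(\log N)^a/N$. We show that the series of \cite{qft1,qft2} for $\log G$
stays valid in this whole range, with an expansion parameter that is
$\sqrt{|z|}/N$ up to logarithms. It determines $\Prob(D_N\le t)$ up to a factor
$1+o(1)$. It also gives a central limit theorem on the set $\{D_N\le t\}$ for a
class of bounded integrands that includes characteristic functions of sets.

The main obstacle is that the action is complex for $z<0$. Its phase can cause
cancellations of a size that swamps the usual estimates for large fields. We
use the sine-Gordon form of the action, as in the theory of Debye screening
\cite{bf}, and remove the phase by moving the contour, as is done for sign
problems in lattice field theory \cite{sign}. For small fields the contour is a
perturbative trivializing map in the sense of \cite{luscher}; polynomial
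substitutions of this kind are used for real high-dimensional Laplace integrals
in \cite{kats}. The new steps are the continuation of this contour to all
fields, and an estimate for large fields and instantons that needs no cluster
expansion. The latter matters for $s>1$, where the propagator links points that
are close in just one co-ordinate.

\section{General formalism}
\subsection{Definition}
Let $x_1,\ldots,x_N$ be independent uniform points in $\Kube=[0,1)^s$. Integrals
without a domain are over $\Kube$, and $\langle f,f'\rangle=\int ff'$. The
integration error and the discrepancy are
\begin{equation}
 \eta_N[f]=\frac1N\sum_{k=1}^Nf(x_k)-\int f\;,\qquad
 D_N=N\int\eta_N^2[\phi]\,d\mu[\phi]=\frac1N\sum_{k,l=1}^N\cB(x_k,x_l)\;.
\end{equation}
Here $\mu$ is the centered Gaussian measure with two-point function
$\cC(x,y)=\prod_{\nu=1}^s\cC_1(x^\nu,y^\nu)$, and $\cB=\Pi_0\,\cC\,\Pi_0$, where
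$\Pi_0f=f-\int f$. We treat two problem classes at once:
\begin{equation}
 \cC_1(x,y)=\min(x,y)\qquad\text{and}\qquad
 \cC_1(x,y)=\half-|x-y|+|x-y|^2\;.
\end{equation}
The first is the Wiener class, which gives the $L_2^*$-discrepancy of the
reflected points \cite{woz}. The second gives the periodic $L_2$-discrepancy, a
Fourier diaphony. We denote the eigenvalues of $\cB$ on the functions with zero
mean by $\si_1^2\ge\si_2^2\ge\ldots$, and the orthonormal eigenfunctions by
$u_n$. For $N\to\infty$, $D_N$ converges in distribution to a variable
$D_\infty$ with generating function
\begin{equation}
 G_0(z)=\prod_n(1-2z\si_n^2)^{-1/2}\;.
\end{equation}

\subsection{Perturbation theory}
It is convenient to keep the constant mode in the propagator. We put
\begin{equation}
 P_z(x,y)=1+\sum_n\frac{-2z\si_n^2}{1-2z\si_n^2}\,u_n(x)u_n(y)\;,\qquad
 V[\psi]=N\int\bigl(1+i\psi-\half\psi^2-e^{i\psi}\bigr)\;,
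\end{equation}
and $\sN=N!\,e^N/(N^N\sqrt{2\pi N})$. As an operator,
$1-P_z=(1-2z\cB)^{-1}\Pi_0$. The coefficients $W_k$ are defined by the formal
series
\begin{equation}
 \sum_{k\ge1}\frac{W_k(z)}{N^k}=\log\sN+\log\Ex\bigl[e^{-V[\psi]}\bigr]\;,
\label{defW}
\end{equation}
in which $\psi$ is a Gaussian field with two-point function $P_z/N$. The first
term stands for Stirling's series. The second is the sum of the connected vacuum
diagrams with lines $P_z/N$ and with a factor $Ni^q$ for a vertex with $q\ge3$
legs. For example,
\begin{equation}
 W_1=\frac1{12}+\frac18\int P_z(x,x)^2
 -\frac18\iint P_z(x,x)P_z(x,y)P_z(y,y)-\frac1{12}\iint P_z(x,y)^3\;,
\label{W1}
\end{equation}
which becomes Eq.~(39) of \cite{qft2} when the kernel $P_z$ is written as
$1-2z\mathcal{G}_z$.

\subsection{Results}
We fix $s\ge1$ and one of the two problem classes, and write $\ell=\log N$.
There are constants $a>b>0$, depending only on $s$, for which the following
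three theorems hold.

\begin{theorem}\label{thG}
Let $N$ be large, $1\le\beta\le N^2\ell^{-2a}$ and $0\le K\le\ell$. Then
$|W_k(-\beta)|\le(\ell^b\sqrt\beta)^{k+1}$ for $1\le k\le\ell$, and, uniformly
in $\beta$ and $K$,
\begin{equation}
 \Bigl|\log\frac{G(-\beta)}{G_0(-\beta)}-\sum_{k=1}^K\frac{W_k(-\beta)}{N^k}\Bigr|
 \le N\Bigl(\frac{\ell^b\sqrt\beta}{N}\Bigr)^{K+2}+\Ord(e^{-\ell^2})\;.
\end{equation}
\end{theorem}

For the other two, $N\to\infty$ and $t=t(N)$ satisfies
\begin{equation}
 t\to0\qquad\text{and}\qquad t\ge\ell^a/N\;.
\label{range}
\end{equation}
The saddle point $\beta_t$ and the width $\vs$ are defined by
\begin{equation}
 \sum_n\frac{\si_n^2}{1+2\beta_t\si_n^2}=t\;,\qquad
 \vs^2=\frac12\sum_n\Bigl(\frac{2\beta_t\si_n^2}{1+2\beta_t\si_n^2}\Bigr)^2\;.
\end{equation}

\begin{theorem}\label{thP}
Assume \eqn{range}, and let $0\le K=K(N)\le\ell$ be such that
$N(\ell^b/Nt)^{K+2}\to0$. Then
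\begin{equation}
 \Prob(D_N\le t)=\frac{1+o(1)}{\sqrt{2\pi}\,\vs}\,
 \min_{\beta_t/2\le\beta\le2\beta_t}
 G_0(-\beta)\exp\Bigl(\beta t+\sum_{k=1}^K\frac{W_k(-\beta)}{N^k}\Bigr)\;.
\end{equation}
\end{theorem}

The choice $K=\lfloor\ell\rfloor$ is always allowed. If $t\ge N^{\alpha-1}$ with
$\alpha>0$ fixed, then any fixed $K>1/\alpha-2$ will do, so that finitely many
diagrams suffice.

\begin{corollary}
Assume \eqn{range}. If $t\sqrt N\ell^{-b}\to\infty$, then
$\Prob(D_N\le t)/\Prob(D_\infty\le t)\to1$. For the periodic class this ratio
tends to zero if $t\sqrt N\to0$.
\end{corollary}

For an integrand $f$ with coefficients $f_n=\langle f,u_n\rangle$, the variance
predicted in \cite{hk3,kl} is $\cV[f]/N$, where
\begin{equation}
 \cV[f]=\langle f,(1-P_{-\beta})f\rangle=\sum_n\frac{f_n^2}{1+2\beta\si_n^2}
\label{defV}
\end{equation}
is evaluated at $\beta=\beta_t$.

\begin{theorem}\label{thCLT}
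Assume \eqn{range} and take $\beta=\beta_t$. Let $f$ be real, bounded and
measurable, possibly depending on $N$, with $\cV[f]>0$ and
\begin{equation}
 \|(1-P_{-\beta})f\|_\infty\le\ell^{-a/4}\sqrt{N\cV[f]}\;.
\label{lind}
\end{equation}
Then there are numbers $\mu_N$ such that, conditionally on $D_N\le t$, the
distribution of
\begin{equation}
 \frac{\eta_N[f]-\mu_N}{\sqrt{\cV[f]/N}}
\end{equation}
converges to the standard normal distribution. For the periodic class $\mu_N=0$.
For the Wiener class $|\mu_N|\le\ell^b\sqrt\beta\,\|(1-P_{-\beta})f\|_1/N$.
\end{theorem}

In Appendix C we check \eqn{lind}, throughout the range (\ref{range}), for every
fixed non-constant $f$ with $\sum f_n^2/\si_n^2<\infty$, and for the
characteristic function of every fixed measurable set with volume strictly
between $0$ and $1$.

\subsection{The propagator\label{secprop}}
Positive constants $c,C$ depend only on $s$, unless stated otherwise. We write
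$X\prec Y$ if $|X|\le\ell^CY$ for large $N$, with $C$ independent of $a$, and we
call a quantity {\em negligible} if it is $\Ord(e^{-\ell^2})$. We put
\begin{equation}
 \de=\ell^{-a/101}\;,\qquad r=\de^{10}\;,\qquad \ep=\sqrt\beta/N\;,\qquad
 P=P_{-\beta}\;.
\end{equation}
Only finitely many exponents $C$ occur. The constant $a$ is chosen last, so
large that every factor $\ell^C$ is at most $\de^{-1/4}$. The following bounds
are derived in Appendix A.

\begin{lemma}\label{lemP}
For $1\le\beta\le N^2$ and every box $Q\subset\Kube$ with sides parallel to the
axes,
\begin{equation}
 \|P\|_{\infty\to\infty}=\|P\|_{1\to1}\prec1\;,\qquad
 P(x,x)\prec\sqrt\beta\;,\qquad \|(1-P)1_Q\|_1\prec\beta^{-1/2}\;.
\end{equation}
The first bound also holds for $0<\beta<1$.
\end{lemma}

The eigenvalues of $\cB$ interlace with those of $\cC$, so $\si_n^2\ge cn^{-2}$.
Since $2\beta_tt=\tr P_{-\beta_t}-1$, we find for small $t$ in the range
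(\ref{range}) that
\begin{equation}
 c\sqrt{\beta_t}\le\vs^2\le\beta_tt\prec\sqrt{\beta_t}\;.
\label{sizes}
\end{equation}
Thus $\ep\prec\ell^{-a}$ for every $\beta$ within a bounded factor of $\beta_t$,
and from now on we assume that
\begin{equation}
 \beta\ge1\qquad\text{and}\qquad\ep\le\de^{100}\;.
\end{equation}

To make the path integral finite-dimensional, we divide $\Kube$ into $\sn$ cubic
cells with side $h=2^{-\lceil\ell^3\rceil}$, so that $\log\sn\le C\ell^3$. We
replace $\cC(x,y)$ by $\cC(\bar x,\bar y)$, where $\bar x$ is the midpoint of
the cell containing $x$. The resulting kernel $\cB^h$ is within $Ch$ of $\cB$,
and
\begin{equation}
 P^h-P=2\beta(1-P^h)(\cB^h-\cB)(1-P)\;.
\label{resolv}
\end{equation}
This gives first $\|P^h\|_{\infty\to\infty}\prec1$ and then
$P^h(x,y)-P(x,y)\prec\beta h$. So Lemma~\ref{lemP} also holds on the lattice.
The discrepancy changes by at most $CNh$, so $\log G(-\beta)$ changes
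negligibly. The same is true for $\log G_0(-\beta)$, whose derivative is
$(1-\tr P)/2\beta$. For $k\le\ell$, the coefficient $W_k$ consists of at most
$(Ck)^{Ck}$ diagrams with at most $3k$ lines, and changes by at most
$e^{C\ell^2}h$. Finally, by \eqn{resolv}, $\cV[f]$ and the $L_1$- and
$L_\infty$-norms of $(1-P)f$ change by a negligible fraction. Until the last
step of section~\ref{secdist} we work on the lattice and omit the label $h$.

\subsection{The action}
Let $E$ be the space of real functions that are constant on the cells. Define
the operator $A$ on $E$ by $A1=0$ and by $A=(N/2\beta)\cB^{-1}$ on functions
with zero mean. Then $P$ maps every function into $E$, and $P=N(A+N)^{-1}$ on
$E$. We give $E$ the inner product and norms
\begin{equation}
 (v,w)=\langle v,(A+N)w\rangle\;,\qquad \|v\|=(v,v)^{1/2}\;,\qquad
 \|v\|_*=\|(A+N)v\|_1\;.
\end{equation}
Gradients, distances, operator norms without a label and the volume $d\psi$ all
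refer to this inner product, which we extend bilinearly to complex fields. The
standard Gaussian vector in $E$ is called $g$, and
$\cK_r=\{v\in E:\|v\|_\infty\le r\}$.

The norm $\|\cdot\|_*$ is dual to $\|\cdot\|_\infty$. Evaluation in a cell $x$
is represented by $\Gamma_x=P(\cdot,x)/N$, and
$\gamma=\max_x\|\Gamma_x\|^2\prec\ep$. If $v=\sum_xv_x\Gamma_x$, then
$\|v\|_*=\sum_x|v_x|$. Together with Lemma~\ref{lemP} this gives
\begin{equation}
 \|v\|\le\sqrt\gamma\,\|v\|_*\;,\quad \|v\|_\infty\le\gamma\|v\|_*\;,\quad
 N\|v\|_1+\|Av\|_1\prec\|v\|_*\;,\quad \|Pv\|_*=N\|v\|_1\;.
\label{norms}
\end{equation}

We need complex $z$ and a real source $f$. So we write
\begin{equation}
 z=\frac{-\beta}{1+i\tau}\;,\quad H=\tau(1-P)\;,\quad j=(1-P)f\;,\quad
 G(z;f)=\Ex\bigl[e^{zD_N+iN\eta_N[f]}\bigr]\;,
\end{equation}
with $\tau\in\Real$, and we assume that
\begin{equation}
 N\cV[f]\le\ell\qquad\text{and}\qquad\|j\|_\infty\le r^2\;.
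\label{source}
\end{equation}
By Gaussian integration, $e^{zD_N}$ is the normalized integral of
$e^{iN\eta_N[\psi]}$ over the fields with zero mean, with the weight
$\exp(-\half(1+i\tau)\langle\psi,A\psi\rangle)$. The average over the points
produces the $N$-th power of $\int e^{i(\psi+f)}$. We make the action local by
integrating over the constant mode as well, using
\begin{equation}
 w^N=\frac{N!}{2\pi N^N}\int_0^{2\pi}\exp\bigl(Nwe^{i\alpha}-iN\alpha\bigr)\,d\alpha\;.
\end{equation}
The fields then live on the cylinder $\cE=E/2\pi\Int$. After the shift
$\psi\mapsto\psi-Pf$ we arrive at
\begin{align}
 &G(z;f)=\sN\,G_0(z)\,\frac{\det(1+iH)^{1/2}}{(2\pi)^{\sn/2}}
 \int_\cE e^{-S[\psi]}\,d\psi\;,\label{path}\\
 &S[\psi]=\frac{1+i\tau}{2}\langle\psi-Pf,A(\psi-Pf)\rangle
 +N\int\bigl(1+i(\psi+j)-e^{i(\psi+j)}\bigr)\;.\label{action}
\end{align}
Roots of determinants are taken eigenvalue by eigenvalue. With
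$U=(1+iH)^{-1/2}$ and $j_z=(1-P_z)f=j+i\tau U^2Pj$, completing the square gives
\begin{equation}
 S[j_z-j+U\xi]=\half N\langle f,j_z\rangle+\half(\xi,\xi)+V[j_z+U\xi]\;.
\label{square}
\end{equation}
The field $Ug$ has the two-point function $P_z/N$.

The integrand in \eqn{path} is entire, and has Gaussian decay along the cylinder
in every complex strip. By Stokes' theorem we may therefore move the contour by
any bounded Lipschitz function on $\cE$.

\section{Small fields}
In this section $|\tau|\le\de^2$. The binomial series and Lemma~\ref{lemP} then
show that $U-1\prec\de^2$ as an operator on $L_1$ and on $L_\infty$. Put
$V_\la[\psi]=\la^{-2}V[\la\psi]$ and $L=\lceil\ell^2\rceil$. For bounded complex
functions $p$ we define
\begin{equation}
 \sum_{k\ge1}\la^k\cW_k[p]=\log\Ex\bigl[e^{-V_\la[p+Ug]}\bigr]\;,\qquad
 \cW=\sum_{k=1}^L\cW_k\;,
\label{defcW}
\end{equation}
where the first equation is one of formal series. The $\cW_k[0]$ vanish for odd
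$k$, and $\cW_{2k}[0]$ is the sum of the diagrams of order $N^{-k}$ in
\eqn{defW}. The next lemma says that a small complex substitution makes the
action Gaussian.

\begin{lemma}\label{lemN}
There is a polynomial $T(\xi,p)$ such that, with $\chi=\nabla_\xi T$ and for
$\|\xi\|_\infty,\|p\|_\infty\le r$, we have $\|\chi\|_\infty\prec r^2$,
$\|\nabla_\xi^2T\|\prec r$ and
\begin{equation}
 \half(\xi+\chi,\xi+\chi)+V[p+U(\xi+\chi)]-\log\det(1+\nabla_\xi^2T)
 =\half(\xi,\xi)-\cW[p]
\label{normal}
\end{equation}
up to a negligible error. Moreover,
$|\cW_k[0]|\le N(\ell^C\ep)^{1+k/2}$ for $k\le L$, and
\begin{equation}
 D\cW[0]p\prec\sqrt\beta\,\|p\|_1\;,\qquad
 \cW[p]-\cW[0]-D\cW[0]p\prec rN\|p\|_2^2\;.
\label{Wbounds}
\end{equation}
\end{lemma}

\begin{proof}
Take any radius $\varrho$ with $\ell^4\sqrt\gamma\le\varrho\le r$. For a
holomorphic function $F$ of $w=(\xi,p)$, let $[F]$ be the least number such that
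\begin{equation}
 |F(w)|\le[F]N\varrho^2\;,\qquad |DF(w)w'|\le[F]N\varrho\,\|w'\|_1
\end{equation}
for all $w$ in the complex ball $\|w\|_\infty\le\varrho$ and all bounded $w'$.
The symbol $\nabla$ refers to $\xi$ only.

We start with three remarks on a polynomial $F$ of degree at most $L+2$. If
$|F|\le M$ on the ball, then the maximum principle gives
$|F(w)|\le M\max(1,\|w\|_\infty/\varrho)^{L+2}$ everywhere. By Cauchy's
estimate, each of the first two derivatives therefore costs a factor
$\prec1/\varrho$, without loss of domain. Gaussian averaging costs only a
constant, because $\Ex[(1+C\|g\|_\infty/\varrho)^{L+3}]$ is bounded by the
choice of $\varrho$.

Secondly, applying Cauchy's estimate to the polynomial $DF(\cdot)w'$ gives the
first of the bounds
\begin{equation}
 D^2F(w)(w',w'')\prec[F]N\|w'\|_1\|w''\|_\infty\;,\quad
 D^2F(w)(w',w'')\prec[F]N\|w'\|_2\|w''\|_2\;.
\label{hess}
\end{equation}
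The second follows by symmetry and Riesz--Thorin interpolation. In particular
$\|\nabla^2F\|\prec[F]$.

Thirdly, for every operator $O$ the values of $Og$ have variance at most
$\gamma\|O\|^2$, so that
\begin{equation}
 \tr(O\nabla^2F)=\Ex\bigl[D_\xi^2F(g,Og)\bigr]
 \prec M\varrho^{-2}\,\Ex\bigl[\|g\|_\infty\|Og\|_\infty\bigr]\prec M\|O\|\;.
\label{trace}
\end{equation}

With $V_\la$ in place of $V$, the left-hand side of \eqn{normal} equals
$\half(\xi,\xi)+\cL T+\cF_\la(T)$, where $\cL T=(\xi,\nabla T)-\tr\nabla^2T$ and
\begin{equation}
 \cF_\la(T)=V_\la[p+U(\xi+\chi)]+\half(\chi,\chi)
 -\bigl(\log\det(1+\nabla^2T)-\tr\nabla^2T\bigr)\;.
\end{equation}
Suppose that $T$ has degree at most $L+2$, that $|\la|\varrho\le1$, and that
$[T]\le\ell^{-C}$ for a sufficiently large $C$. We claim that
\begin{equation}
 [\cF_\la(T)]\prec|\la|\varrho+[T]^2\;.
\label{quadr}
\end{equation}
Indeed, $\chi=Py$ with $\|y\|_\infty\le[T]\varrho$, so
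$\|\chi\|_\infty\prec[T]\varrho$ and $\|\chi\|_*\le[T]N\varrho$. By
Eqs.~(\ref{norms}) and (\ref{hess}) we also have
$N\|D\chi\,w'\|_1\prec\|D\chi\,w'\|_*\prec[T]N\|w'\|_1$. This takes care of the
first two terms. The third has the form $\tr(O\nabla^2T)$, and its derivative
has the form $\tr(O'\nabla^2(DT\,w'))$, with $\|O\|,\|O'\|\prec[T]$. Both are
covered by \eqn{trace}.

We now solve for $T=\sum_{k=1}^L\la^kT_k$ order by order. The coefficient $F_k$
of $\la^k$ in $\cF_\la(T)$ involves only $T_1,\ldots,T_{k-1}$. We put
$\bar F_k(p)=\Ex[F_k(g,p)]$ and
\begin{equation}
 T_k(\xi,p)=\int_0^\infty\Bigl(\bar F_k(p)
 -\Ex\bigl[F_k(e^{-v}\xi+\sqrt{1-e^{-2v}}\,g,\,p)\bigr]\Bigr)dv\;,
\end{equation}
so that $\cL T_k+F_k=\bar F_k$. By induction $F_k$ and $T_k$ are polynomials of
degree at most $k+2$. The integrand would vanish if $\xi$ were replaced by an
independent copy of $g$ and averaged. By the first remark it therefore carries a
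factor $e^{-v}$, and so does its derivative in $p$. For the derivative in $\xi$
this factor is explicit. Hence $[T_k],[\bar F_k]\prec[F_k]$.

Let $\kappa=\ell^{-C}$ with $C$ large, and $\Lambda=\kappa^2/\varrho$. Suppose
that $[T_i]\le\kappa\Lambda^{-i}$ for $i<k$. For $|\la|\le\Lambda$ the sum
$\sum_{i<k}\la^iT_i$ has norm at most $L\kappa$. So \eqn{quadr} and Cauchy's
estimate in $\la$ give $[F_k]\prec\kappa^2\Lambda^{-k}$, with a constant that
depends on neither $k$ nor $\kappa$. For $C$ large enough the induction closes:
\begin{equation}
 [T_k],\;[\bar F_k]\le\kappa\Lambda^{-k}\;,\qquad k=1,\ldots,L\;.
\label{geom}
\end{equation}
Since $\Lambda\ge\ell$, we may put $\la=1$. By the same Cauchy estimate the
orders beyond $L$ contribute at most $N\Lambda^{-L}$, which is negligible.

The substitution $\xi\mapsto\xi+\chi$ gives the identity of formal series
$\Ex[e^{-\cL T-\cF_\la(T)}]=\Ex[e^{-V_\la[p+Ug]}]$. (In each order this is a
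polynomial identity in the coefficients of $T$. For real coefficients it follows
by restricting the integral to $\|\xi\|\le\la^{-1/4}$ and letting
$\la\downarrow0$.) Therefore $\bar F_k=-\cW_k$. Now \eqn{geom} with
$\varrho=\ell^4\sqrt\gamma$ gives the bounds on $\cW_k[0]$ and $D\cW[0]$. With
$\varrho=r$ it gives $[T],[\cW]\prec r$, and the remaining bounds follow from
\eqn{hess}.
\end{proof}

\section{Instantons}
For negative $z$ the potential in \eqn{action} has a minimum at every multiple
of $2\pi$. Apart from large fluctuations around $\psi=0$, we thus have to
control fields that pass from one minimum to another. We do this for a real
action, in a form that is stable under perturbations.

\subsection{The real action}
Choose a smooth, even, $2\pi$-periodic function $\omega$ with
$\omega(x)=\half x^2$ for $|x|\le r$ and $\omega(x)=1-\cos x$ for
$2r\le|x|\le\pi$, such that the $k$-th derivative of $\omega-1+\cos$ is
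$\Ord(r^{4-k})$ for $k\le3$. We define
\begin{equation}
 S_0[\psi]=\half\langle\psi,A\psi\rangle+N\int\omega(\psi)\;,\qquad
 \zeta=\nabla S_0=(1-P)\psi+P\omega'(\psi)\;,\qquad \rho=\psi-\zeta\;.
\end{equation}
On $\cK_r$ we have $S_0=\half\|\psi\|^2$, $\zeta=\psi$ and $\rho=0$. Since
$|\omega''|\le2$,
\begin{equation}
 S_0[\psi-v]\le S_0[\psi]-(\zeta,v)+\|v\|^2\;.
\label{semi}
\end{equation}
The size of a change in the field is measured by
\begin{equation}
 \sm(v)=N\int|e^{iv}-1|+\|Av\|_1+r^{-2}\langle v,Av\rangle^{1/2}\;.
\end{equation}
This is an even, subadditive function on $\cE$, and $\sm(v)\prec\|v\|_*$ by
\eqn{norms}.

\begin{lemma}\label{lemI}
Let $R$ be a real function on $\cE$ with
$|R[\psi+v]-R[\psi]|\le\de r\,\sm(v)$ for all $\psi$ and $v$. Then
\begin{equation}
 \int_{\cE\setminus\cK_{r/4}}
 \exp\bigl(-S_0+R+\tfrac14\dist(\zeta,\cK_{r/4})^2\bigr)\,d\psi
 \le e^{-\ell^2}\int_{\cK_{r/4}}e^{-S_0+R}\,d\psi\;.
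\label{peierls}
\end{equation}
\end{lemma}

The proof occupies the rest of this section. It is an argument of Peierls type:
for each field outside $\cK_{r/4}$ we find a translation, from a countable list,
that lowers the action by more than the entropy of the list. The integral
$I=\int_\cE e^{-S_0+R}\,d\psi$ is finite, and it is enough to show that the
left-hand side of \eqn{peierls} is $\Ord(e^{-\ell^3})I$.

The list is made by random rounding, as in Maurey's method \cite{maurey}. Let
$q=r/8\gamma$ and $\cN=q\sum_x\Int\,\Gamma_x$. Because $rq\ge\de^{-79}$,
\begin{equation}
 \sum_{v\in\cN}e^{-r\|v\|_*/16}\le\bigl(1+3e^{-rq/16}\bigr)^{\sn}
 =1+\Ord(e^{-\ell^3})\;.
\label{count}
\end{equation}
Given $w=\sum_xw_x\Gamma_x$, round each $w_x$, independently and without bias,
to one of the two neighboring multiples of $q$. The result $v\in\cN$ satisfies
\begin{equation}
 \Ex[v]=w\;,\qquad \Ex\|v\|_*=\|w\|_*\;,\qquad
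 \Ex\|v-w\|^2\le q\gamma\|w\|_*=\tfrac18r\|w\|_*\;.
\label{round}
\end{equation}

\subsection{Large fluctuations}
Suppose that $\zeta\notin\cK_{r/4}$, and let $\zeta-d$ be the nearest point of
$\cK_{r/4}$. Then $(\zeta,d)=\|d\|^2+\frac14r\|d\|_*$. If $v$ is the rounding of
$d/2$, then \eqn{round} gives
\begin{equation}
 \Ex\bigl[(\zeta,v)-\|v\|^2-\tfrac18r\|v\|_*\bigr]\ge\tfrac14\|d\|^2>0\;.
\end{equation}
So the same inequality holds for some particular $v\in\cN$, which cannot be
zero. By \eqn{semi} and the condition on $R$, the integrand in \eqn{peierls} is
then at most $e^{-r\|v\|_*/16}$ times the value of $e^{-S_0+R}$ at $\psi-v$. We
sum over $v\neq0$ and use \eqn{count}, to find that these fields contribute
$\Ord(e^{-\ell^3})I$.

\subsection{Solutions of the field equation}
Now suppose that $\zeta\in\cK_{r/4}$ but $\psi\notin\cK_{r/4}$. Then $\rho$ is
an instanton in the background $\zeta$, that is, a non-trivial solution of
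\begin{equation}
 A\rho+N\bigl(\omega'(\zeta+\rho)-\omega'(\zeta)\bigr)=0\;.
\label{fieldeq}
\end{equation}
Let $\Sigma=S_0[\rho]$, and write $\rho=2\pi\vt+\rho'$ with $\vt$ integer-valued
and $|\rho'|\le\pi$. In Appendix B we prove that every field $\rho$ admits an
approximation
\begin{equation}
 \tilde\vt=\sum_Q\vt_Q1_Q\;,\qquad
 k=\sum_{Q\neq\Kube}|\vt_Q|\prec\ep\Sigma\;,\qquad
 N\|\vt-\tilde\vt\|_1\prec\Sigma\;,
\label{kinks}
\end{equation}
where the $\vt_Q$ are integers and the sums run over a family of dyadic boxes
made of cells. On the cylinder we may take $\vt_\Kube=0$.

\eqn{fieldeq} can be written as $\rho=P(2\pi\vt+y)$, with
$y=\zeta+\rho'-\omega'(\zeta+\rho')$. The function $y$ vanishes where
$|\rho'|\le r/2$ and is $\Ord(|\rho'|^3)$ elsewhere, so $N\|y\|_1\le C\Sigma$.
Hence
\begin{equation}
 \rho=2\pi P\tilde\vt+w\;,\qquad \|w\|_*\prec\Sigma\;.
\label{decomp}
\end{equation}
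We draw three conclusions.

First, the action is large. If $k\ge1$, then $1\prec\ep\Sigma$. If $k=0$, then
$\|w\|_\infty>r/2$, for otherwise $\psi$ would lie in $\cK_r$ and be equal to
$\zeta$. So in both cases $r\prec\ep\Sigma$, and $\Sigma\ge\de^{-89}$.

Secondly, $\sm(\rho)\prec\Sigma$. Indeed, the last bound of Lemma~\ref{lemP}
gives
\begin{equation}
 N\|\rho'\|_1\le N\|\rho-2\pi\tilde\vt\|_1\prec k/\ep+\|w\|_*\prec\Sigma\;,
\end{equation}
while $\|A\rho\|_1\le2N\|\rho'\|_1$ by \eqn{fieldeq}, and
$r^{-2}\sqrt{2\Sigma}\le\Sigma$.

Thirdly, the background hardly affects the cost of the instanton. Since
$|\omega(\zeta+\rho')-\omega(\zeta)-\omega(\rho')|\le2|\zeta\rho'|$, we have
\begin{equation}
 \bigl|S_0[\psi]-S_0[\zeta]-\Sigma\bigr|
 \le r\bigl(\|A\rho\|_1+N\|\rho'\|_1\bigr)\prec r\Sigma\;.
\label{cost}
\end{equation}

By \eqn{round} there is a $v\in\cN$ with $\|v-w\|^2+r\|v\|_*\le2r\|w\|_*$. Put
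$\hat\rho=2\pi P\tilde\vt+v$, so that $\sm(\hat\rho)\prec\Sigma$ and
$\psi-\hat\rho=\zeta+w-v$. By \eqn{semi}, $S_0[\psi-\hat\rho]$ exceeds
$S_0[\zeta]$ by at most $\ell^Cr\Sigma$. With \eqn{cost} it follows that the
value of $e^{-S_0+R}$ at $\psi$ is at most $e^{-\Sigma/2}$ times its value at
$\psi-\hat\rho$. Our bounds also give
\begin{equation}
 \half\Sigma\ge\ell^3+r\|v\|_*+\ell^4k\;.
\end{equation}
There are at most $2^s\sn$ dyadic boxes, so the sum of $e^{-\ell^4k}$ over all
choices of the $\vt_Q$ is bounded. By \eqn{count}, so is the sum of
$e^{-r\|v\|_*}$. The instantons therefore contribute $\Ord(e^{-\ell^3})I$, and
Lemma~\ref{lemI} is proved.\hfill$\square$

\section{The contour}
We first note that the source is an admissible perturbation of $S_0$. Up to a
constant, $S_0-\re S$ is equal to
\begin{equation}
 R_f[\psi]=N\langle j,\psi\rangle+N\int\bigl(\omega(\psi)-1+\cos(\psi+j)\bigr)\;.
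\end{equation}
For $v\in E$ we have $N\langle j,v\rangle=\langle APf,v\rangle$, and
$\langle Pf,APf\rangle\le N\cV[f]\le\ell$. The function under the integral is
periodic, with derivative $\Ord(r^2)$. Hence
\begin{equation}
 R_f[\psi+v]-R_f[\psi]\prec r^2\,\sm(v)\;.
\label{Rf}
\end{equation}

\subsection{Near the negative axis}
\begin{proposition}\label{propA}
If $|\tau|\le\de^2$ and \eqn{source} holds, then
\begin{equation}
 G(z;f)=\sN\,G_0(z)\exp\bigl(-\half N\langle f,j_z\rangle+\cW[j_z]
 +\Ord(e^{-\ell^2})\bigr)\;.
\end{equation}
\end{proposition}

\begin{proof}
For $\xi\in\cK_r$ put $\theta(\xi)=j_z-j+U(\xi+\chi(\xi,j_z))-\xi$. By
\eqn{square} and Lemma~\ref{lemN} we have $\|\theta\|_\infty\prec\de^2r$,
$\|D\theta\|\prec\de^2$ and
\begin{equation}
 S[\xi+\theta]-\log\det(1+D\theta)=S_*+S_0[\xi]+\Ord(e^{-\ell^2})\;,
\label{flat}
\end{equation}
where $S_*=\half N\langle f,j_z\rangle-\cW[j_z]-\log\det U$.

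To continue this deformation to all fields, let $\Pi$ be the nearest-point map
onto $\cK_r$, and let $\bar\Pi(x)=\Ex[\Pi(x+g)]$. The map $d=1-\Pi$ is the
gradient of the convex function $\half\dist(\cdot,\cK_r)^2$, and $D\bar\Pi$ is
symmetric with $0\le D\bar\Pi\le1$. For $w\in\cK_{r/2}$ we have
$(d(x),x-w)\ge\|d(x)\|^2+\half r\|d(x)\|_*$, which implies that
$r\|d(x)\|_*\le\dist(x,\cK_{r/2})^2$. Partial integration and convexity give
\begin{equation}
 \tr\bigl(1-D\bar\Pi(x)\bigr)=\Ex\bigl[(g,d(x+g))\bigr]
 \le\half\Ex\bigl[\dist(x+2g,\cK_r)^2\bigr]\;.
\end{equation}
Because $r^2/\gamma\ge\de^{-79}$, the expectation of $\dist(2g,\cK_{r/4})^2$ is
$\Ord(e^{-\ell^3})$. We conclude that
\begin{equation}
 r\|x-\bar\Pi(x)\|_*+\tr\bigl(1-D\bar\Pi(x)\bigr)
 \le3\dist(x,\cK_{r/4})^2+\Ord(e^{-\ell^3})\;.
\label{proj}
\end{equation}

The contour is
\begin{equation}
 \Psi(\psi)=\psi+\theta(\xi)\;,\qquad \xi=\bar\Pi(\zeta(\psi))\;.
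\end{equation}
It depends on the field through $\zeta$, so an instanton is deformed in the same
way as its background. Let $F=S[\Psi]-\log\det D\Psi$ and $v=\psi-\xi$. Then $F$
is the sum of the left-hand side of \eqn{flat}, of $S[\psi]-S[\xi]$, and of two
error terms. The first error term is
\begin{equation}
 (1+i\tau)\langle Av,\theta\rangle
 -N\int e^{i(\xi+j)}(e^{iv}-1)(e^{i\theta}-1)\;\prec\;\de^2r\,\sm(v)\;.
\end{equation}
The second is
\begin{equation}
 \log\det(1+D\theta)-\log\det(1+D\theta\,D\bar\Pi\,D\zeta)
 \;\prec\;\de^2\bigl(\tr(1-D\bar\Pi)+\gamma\,\sm(v)\bigr)\;.
\end{equation}
Here we used that $\|D\zeta\|\le2$, and that
$D\zeta-1=P(\omega''(\psi)-\omega''(\xi))$ has trace norm at most
$\gamma N\int|\omega''(\psi)-\omega''(\xi)|\le C\gamma\,\sm(v)$.

For $\psi\in\cK_{r/4}$ we have $\zeta=\psi$ and $S[\psi]-S[\xi]\prec\|v\|_*$, so
\eqn{proj} shows that $F=S_*+\half\|\psi\|^2+\Ord(e^{-\ell^2})$. For general
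$\psi$ we use $\sm(v)\le\sm(\rho)+\ell^C\|\zeta-\xi\|_*$ and Eqs.~(\ref{Rf}) and
(\ref{proj}), and obtain
\begin{equation}
 \re(F-S_*)\ge S_0[\psi]-R[\psi]-\tfrac14\dist(\zeta,\cK_{r/4})^2-1\;,\qquad
 R=\de^{3/2}r\,\sm(\rho)\;.
\end{equation}
The function $R$ vanishes on $\cK_{r/4}$. It satisfies the condition of
Lemma~\ref{lemI}, because $\|\zeta(\psi+w)-\zeta(\psi)\|_*\le C\sm(w)$ for every
$w$. Hence $\int_\cE e^{-F}d\psi=(2\pi)^{\sn/2}e^{-S_*}(1+\Ord(e^{-\ell^2}))$,
and we substitute this into \eqn{path}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thG}.}
Take $\tau=0$ and $f=0$ in Proposition~\ref{propA}. The terms of $\cW[0]$ obey
the bounds of Lemma~\ref{lemN}, which decrease geometrically. The $k$-th
coefficient of Stirling's series is at most $k!$, and the remainder after order
$K$ is $\Ord((K+1)!\,N^{-K-1})$. The lattice is removed as in
section~\ref{secprop}.\hfill$\square$

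\subsection{Away from the negative axis}
For larger $\tau$ we only need an upper bound, and a simpler contour suffices.

\begin{proposition}\label{propB}
If $|\tau|\le\ell$ and \eqn{source} holds, then
$|G(z;f)|\le3\,|G_0(z)|\exp(\de^9\sqrt\beta)$.
\end{proposition}

\begin{proof}
Put $r_1=\ep^{2/5}$, $M=1+\sqrt{1+H^2}$, $M'=M^2/(2M-1)$ and $J=H/M$. These
operators commute, and
\begin{equation}
 1+H^2/M'=(1+J^2)\sqrt{1+H^2}\;.
\label{ident}
\end{equation}
Write $\tilde\psi=\psi-Pf$, and let $y=y(\psi)$ maximize
$(H\tilde\psi,w)-\half(w,Mw)$ over $w\in\cK_{r_1}$. We use the piecewise affine
contour $\psi-iy$. On each piece $Dy=M^{-1/2}\Pi'M^{-1/2}H$ for some orthogonal
projection $\Pi'$. By interlacing, the Jacobian $\det(1-i\Pi'J\Pi')$ has modulus
at most $\det(1+J^2)^{1/2}$.

The maximizer satisfies $(H\tilde\psi-My,w-y)\le0$ for all $w\in\cK_{r_1}$.
Combined with $(My,w)-\half(w,M'w)\le\half(y,(2M-1)y)$, this gives
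\begin{equation}
 (H\tilde\psi,y)-\half\|y\|^2\ge\Phi[\tilde\psi]
 =\max_{w\in\cK_{r_1}}\bigl((H\tilde\psi,w)-\half(w,M'w)\bigr)\;.
\end{equation}
The function $\Phi$ is even and convex. From \eqn{action} and the inequality
$1+y-e^y\ge-\half y^2-r_1^3$ we now get
$\re S[\psi-iy]\ge S_1[\psi]-Nr_1^3$, where
\begin{equation}
 S_1[\psi]=\half\langle\tilde\psi,A\tilde\psi\rangle+\Phi[\tilde\psi]
 +e^{-r_1}N\int\bigl(1-\cos(\psi+j)\bigr)\;.
\end{equation}
Under a translation by $v$, $\Phi$ changes by at most $r_1|\tau|\,\|Av\|_1$.
So by \eqn{Rf}, Lemma~\ref{lemI} applies to $R=S_0-S_1$, and we may restrict the
integral of $e^{-S_1}$ to $\cK_{r/4}$. There the last term of $S_1$ is at least
$\half(1-r)N\|\psi+\bar j\|_2^2$, where $\bar j$ is the cell average of $j$.

We make this replacement and extend the integral to $E$. It is then a
convolution of two even log-concave functions, evaluated at $Pf+\bar j$. Such a
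convolution is largest at the origin, so the integral is at most
\begin{equation}
 \int_E\exp\bigl(-\half(\psi,(1-rP)\psi)-\Phi[\psi]\bigr)\,d\psi\;.
\label{lastint}
\end{equation}
On the symmetric convex set $\{\psi:M'^{-1}H\psi\in\cK_{r_1}\}$ we have
$\Phi[\psi]=\half(\psi,H^2M'^{-1}\psi)$. Under the Gaussian weight in
\eqn{lastint} this set has probability at least $\half$, because
$r_1^2/\gamma\ge\de^{-19}$. Under a centered Gaussian measure, symmetric convex
sets are positively correlated \cite{royen}. Applying this to the level sets of
$\Phi$, we see that the integral is at most
\begin{equation}
 2(2\pi)^{\sn/2}\det(1-rP+H^2/M')^{-1/2}
 \le2(2\pi)^{\sn/2}\det(1+H^2/M')^{-1/2}\,e^{r\tr P}\;.
\end{equation}
By \eqn{ident} the last determinant cancels the bound on the Jacobian and the
modulus of the determinant in \eqn{path}. What is left is
$r\tr P+Nr_1^3\prec\de^{10}\sqrt\beta$.
\end{proof}

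\section{The probability distributions\label{secdist}}
We prove Theorems~\ref{thP} and~\ref{thCLT} together. Normalize $f$ so that
$N\cV[f]=1$ at $\beta=\beta_t$, and fix $\la\in\Real$; for Theorem~\ref{thP}
only $\la=0$ is needed. The identity
\begin{equation}
 1-P_{-\beta'}=\Bigl(\frac{\beta}{\beta'}
 +\Bigl(1-\frac{\beta}{\beta'}\Bigr)(1-P_{-\beta'})\Bigr)(1-P_{-\beta})
\end{equation}
shows that the norms of $j$ change by a factor $\prec1$ when $\beta$ changes by
a bounded factor. So $\la f$ satisfies \eqn{source} for all $\beta$ within a
bounded factor of $\beta_t$.

\subsection{The saddle point}
In the region $\beta_t/4\le|z|\le4\beta_t$, $|\arg(-z)|\le\de^2/2$ we have
$N\|j_z\|_2^2=\Ord(1)$. Proposition~\ref{propA} and \eqn{Wbounds} then give,
uniformly,
\begin{equation}
 G(z;\la f)=G_0(z)\exp\bigl(W(z)+i\la\mu(z)-\half\la^2N\langle f,j_z\rangle
 +o(1)\bigr)\;,
\label{joint}
\end{equation}
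with $W=\log\sN+\cW[0]$ and $i\mu=D\cW[0]j_z$. Both are given by finitely many
diagrams with lines $P_z/N$, so they are holomorphic in $z$. They are real for
real $z$, since $\overline{V[\psi]}=V[-\psi]$ for real $\psi$. By
Lemma~\ref{lemN} and \eqn{sizes},
\begin{equation}
 W\prec N\ep^2\prec\ep\vs^2\;,\qquad
 \mu\prec\sqrt{\beta_t}\,\|j_z\|_1\prec\sqrt\ep\,\vs\;.
\label{Wmu}
\end{equation}
In the smaller region $\beta_t/2\le|z|\le2\beta_t$, $|\arg(-z)|\le\de^2/4$, each
derivative $\beta_t\,d/dz$ costs a factor $C\de^{-2}$. So there $\beta_tW'$ and
$\beta_t^2W''$ are $o(\vs^2)$, and $\beta_t\mu'=o(\vs)$.

Consider $\Theta(\beta)=\beta t+\log G_0(-\beta)+W(-\beta)$ on
$[\beta_t/2,2\beta_t]$. We have $\beta^2\Theta''\ge c\vs^2$ and
$\beta_t\Theta'(\beta_t)=o(\vs^2)$, so the minimum lies at an interior point
$\hat\beta=\beta_t(1+o(1))$. Let $\hat\Ex$ be the expectation with the weight
$e^{-\hat\beta D_N}/G(-\hat\beta)$, and put
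\begin{equation}
 X=\hat\beta(D_N-t)\;,\qquad Y=N\eta_N[f]-\mu(-\hat\beta)\;,\qquad
 F(w)=\hat\Ex\bigl[e^{wX+i\la Y}\bigr]\;.
\end{equation}
We insert $z=-\hat\beta(1-w)$ in \eqn{joint}. If $P_n\in(0,1)$ are the
eigenvalues of $P_{-\hat\beta}$ on the functions with zero mean, then
$G_0(z)/G_0(-\hat\beta)=\prod_n(1-wP_n)^{-1/2}$. The large terms linear in $w$
cancel because $\Theta'(\hat\beta)=0$, and
\begin{equation}
 F(w)=\exp\Bigl(\half\vs^2w^2\bigl(1+\Ord(w)+o(1)\bigr)
 -\half\la^2\bigl(1+\Ord(w)\bigr)+o(1+\vs|w|)\Bigr)
\label{Fw}
\end{equation}
for real $w$ with $|w|\le\frac14$ and for imaginary $w$ with $|w|\le\de^2/4$.

\subsection{The Laplace inversion}
Since $\vs\to\infty$, \eqn{Fw} gives $F(u/\vs)\to e^{(u^2-\la^2)/2}$ for real
$u$. Now $|F(w)|$ is bounded by the value of $F$ at $\re w$ with $\la=0$, so by
Vitali's theorem the convergence holds for all complex $u$. Moreover, for each
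fixed $\tau_1$,
\begin{equation}
 |F(i\tau)|\le Ce^{-c\vs^2\tau^2}\qquad\text{for }|\tau|\le\tau_1\;,
\end{equation}
with constants depending on $\tau_1$ and $\la$. For $|\tau|\le\de^2/4$ this
follows from \eqn{Fw}. For the other values, Proposition~\ref{propB} with
$\beta=\hat\beta(1+\tau^2)$ gives
$|F(i\tau)|\le Ce^{C\de^9\vs^2}\prod_n(1+\tau^2P_n^2)^{-1/4}$, and
$\de^9=o(\tau^2)$.

Fourier inversion and dominated convergence now show that
\begin{equation}
 \sqrt{2\pi}\,\vs\,\hat\Ex\bigl[\varphi(X)e^{i\la Y}\bigr]
 \to e^{-\la^2/2}\int_\Real\varphi(x)\,dx
\end{equation}
for every continuous integrable $\varphi$ whose Fourier transform has compact
support. The function $e^x1_{\{x\le\alpha\}}$ lies between two such functions
with arbitrarily close integrals \cite{gv}, and the case $\la=0$ controls the
difference. So the limit also holds for this function.

Finally we remove the lattice. The event that the original discrepancy is at
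most $t$ lies between the events $X\le-\alpha$ and $X\le\alpha$, for every fixed
$\alpha>0$ and large $N$. For the original discrepancy we therefore find
\begin{equation}
 \Ex\bigl[e^{i\la Y}1_{\{D_N\le t\}}\bigr]
 =\frac{e^{\Theta(\hat\beta)}}{\sqrt{2\pi}\,\vs}\bigl(e^{-\la^2/2}+o(1)\bigr)\;.
\label{final}
\end{equation}

With $\la=0$ this is Theorem~\ref{thP}. Indeed, $\sqrt{\beta_t}\prec1/t$, so
after enlarging $b$ the condition on $K$ makes the truncation error of
Theorem~\ref{thG} tend to zero on $[\beta_t/2,2\beta_t]$. Dividing \eqn{final}
by its value at $\la=0$ gives Theorem~\ref{thCLT}, with
$\mu_N=\mu(-\hat\beta)/N$ bounded by \eqn{Wmu}. For the periodic class,
$D\cW[0]$ is integration against a step function that is invariant under the
lattice translations, and hence constant. As $\int j_z=0$, we get
$\mu_N=0$.\hfill$\square$

\subsection{The zeroth order contribution}
It remains to prove the Corollary. The same inversion, applied to $G_0$, gives
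Sytaya's formula
$\Prob(D_\infty\le t)\sim e^{\beta_tt}G_0(-\beta_t)/\sqrt{2\pi}\,\vs$ (cf.\
\cite{np}). The first statement is thus the case $K=0$ of Theorem~\ref{thP}.
For the periodic class $P(x,x)$ is constant, and \eqn{W1} reduces to
\begin{equation}
 W_1(-\beta)=\frac1{12}-\frac1{12}\sum_{k,l\in\Int^s}\hat P(k)\hat P(l)\hat P(k+l)\;.
\end{equation}
The Fourier coefficients $\hat P$ are positive, and they are at least $c$ on the
first axis up to distance $2\sqrt\beta$. So $W_1(-\beta)\le-c\beta$ for large
$\beta$. By Theorem~\ref{thG} the higher orders add up to $o(\beta/N)$. Taking
$\beta=\beta_t$ in Theorem~\ref{thP}, we see that the ratio is at most
$(1+o(1))e^{-c\beta_t/N}$, and $\beta_t\ge c/t^2$ by \eqn{sizes}.\hfill$\square$

\section{Conclusion}
For the $L_2^*$-discrepancy and the periodic $L_2$-discrepancy in any fixed
dimension, we have shown that the perturbation series for $\log G(z)$ is uniform
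on the negative axis up to $|z|=N^2/(\log N)^{2a}$. The instantons that connect
the minima of the periodic potential contribute less than any power of $1/N$.
As a consequence, the Feynman diagrams determine the volume of the set of point
sets with $D_N\le t$, down to $t=(\log N)^a/N$. For integrands satisfying
\eqn{lind}, the error of a typical such point set is Gaussian, with a variance
given by the propagator. For the periodic class the formulae for $N=\infty$ thus
fare differently: the one for the probability fails below $t=N^{-1/2}$, while
the one for the error survives in the whole range.

We have not tried to optimize $a$, and our results say nothing about the
remaining logarithmic window above Roth's bound. The ensemble we used is
$D_N\le t$, where \cite{hk3} has $D_N=t$. Theorem~\ref{thCLT} describes its
typical members, and does not assert that a particular net or lattice is one of
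them.

\section*{Appendix A: Derivation of Lemma~\ref{lemP}}
For the Wiener class, $\cC_1$ has the eigenfunctions $\sqrt2\sin\la_kx$ and the
eigenvalues $\la_k^{-2}$, with $\la_k=\pi(k-\half)$. For the periodic class it
has the eigenvalue $\frac13$ on the constants and $2\la_k^{-2}$ on
$e^{\pm i\la_kx}$, with $\la_k=2\pi k$.

Let $0<\alpha=\re w\le\half$, and let $d$ be the distance from $x$ to the
integers. In a partial sum of $\sum_k\la_k^{-w}e^{i\la_kx}$, the terms with
$k\le1/d$ contribute at most $Cd^{\alpha-1}$. By summation by parts, the others
contribute at most $C(1+|w|/\alpha)d^{\alpha-1}$. The partial sums therefore
have norm at most $C(1+|w|)/\alpha^2$ in $L_1(-2,2)$. Apart from a constant
term, the kernel of $\cC_1^w$ is a combination of such sums with exponent $2w$.
For an interval $I$, the same holds for $\cC_1^{-w}1_I$ with exponent $1-2w$.
Taking tensor products, we get
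\begin{align}
 &\|\cC^w\|_{\infty\to\infty}\prec(1+|w|)^s&&\text{for }\re w=1/\ell\;,\\
 &\|\cC^{-w}1_Q\|_1\prec(1+|w|)^s&&\text{for }\re w=\half-1/\ell\;,
\end{align}
uniformly for all rectangular truncations of the eigenfunction expansion. We
insert these bounds in the Mellin integrals
\begin{equation}
 \frac{x}{1+x}=\frac1{2i}\int\frac{x^w\,dw}{\sin\pi w}\;,\qquad
 \frac{1}{1+x}=\frac1{2i}\int\frac{x^{-w}\,dw}{\sin\pi w}\;,
\end{equation}
taken upward along the two lines, and then remove the truncation. For
$Z=(1+2\beta\cC)^{-1}$ this gives $\|Z\|_{\infty\to\infty}\prec1$ and
$\|Z1_Q\|_1\prec\beta^{-1/2}$, because $\beta^{1/\ell}\le e^2$. The
eigenfunctions of $\cC$ are uniformly bounded and $x/(1+x)\le x^\alpha$ for
$\alpha=\half+1/\ell$, so the kernel of $1-Z$ is at most
$C\beta^\alpha(\tr\cC_1^\alpha)^s\prec\sqrt\beta$.

The operator we need differs from $Z$ by a term of rank one:
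\begin{equation}
 (1-P)f=Zf-\frac{\langle Z1,f\rangle}{\langle Z1,1\rangle}\,Z1\;.
\end{equation}
Indeed, the right-hand side has zero mean, and $1+2\beta\cB$ maps it to
$\Pi_0f$. For the periodic class $Z1$ is the constant $(1+2\beta3^{-s})^{-1}$,
and the three bounds follow. For the Wiener class they follow from
$\|Z1\|_\infty\prec1$, $\|Z1\|_1\prec\beta^{-1/2}$ and
\begin{equation}
 \langle Z1,1\rangle\ge c\sum_k\frac{k^{-2}}{1+C\beta k^{-2}}\ge c\beta^{-1/2}\;.
\end{equation}
For $\beta<1$ we use $\langle Z1,1\rangle\ge c$ instead.

\section*{Appendix B: Derivation of \eqn{kinks}}
Let $\rho=2\pi\vt+\rho'\in E$ and $\Sigma=S_0[\rho]$. The function
$\phi(x)=(2\beta/N)\int\cC(x,\bar y)(A\rho)(y)\,dy$ agrees with $\rho$ at the
midpoints of the cells, up to a constant. Its squared norm in the reproducing
kernel space of $\cC$ is $(2\beta/N)\langle\rho,A\rho\rangle$. For both classes
that norm dominates the $L_2$-norms of the mixed derivatives
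$\partial_u=\prod_{\nu\in u}\partial_\nu$, with $u\subset\{1,\ldots,s\}$. So
\begin{equation}
 \dot\phi=\sum_{u\neq\emptyset}|\partial_u\phi|\quad\text{and}\quad
 e=\beta^{-1}\dot\phi^2+\rho'^2\quad\text{satisfy}\quad N\int e\le C\Sigma\;.
\end{equation}

For every co-ordinate and every dyadic interval $I$ of length at least $h$,
choose an independent point $y_I$, uniformly among the midpoints in $I$. Let
$\hat I$ be the parent of $I$, and put $\Delta_IF=F(y_I)-F(y_{\hat I})$. For
$I=[0,1)$ we put $\hat I=I$ and $\Delta_IF=F(y_I)$. For a box
$Q=I_1\times\cdots\times I_s$ let $\hat Q=\hat I_1\times\cdots\times\hat I_s$
and $\Delta_Q=\Delta_{I_1}\otimes\cdots\otimes\Delta_{I_s}$. Telescoping in each
co-ordinate gives
\begin{equation}
 \vt=\sum_Q\vt_Q1_Q\;,\qquad \vt_Q=\Delta_Q\vt\in\Int\;.
\end{equation}

If $Q\neq\Kube$, then $\Delta_Q$ annihilates constants and
$|\Delta_Q\rho|\le\int_{\hat Q}\dot\phi$. In the directions with $I_\nu=[0,1)$
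we have used $|F(y)|\le\int_0^1(|F|+|F'|)$. Each evaluation point in $\Delta_Q$
is uniform on the midpoints of a part of $\hat Q$ with volume at least $|Q|$.
The modulus of an integer is at most its square, so
\begin{equation}
 \Ex|\vt_Q|\le\Ex[\vt_Q^2]
 \le C|Q|\int_{\hat Q}\dot\phi^2+\frac{C}{|Q|}\int_{\hat Q}\rho'^2\;.
\label{onebox}
\end{equation}
For $|Q|\le\beta^{-1/2}$ this gives $|Q|\,\Ex|\vt_Q|\le C\int_{\hat Q}e$.

For $|Q|>\beta^{-1/2}$, take a direction $\nu$ with $I_\nu\neq[0,1)$. Cut
$\hat Q$ in this direction into equal dyadic slices, with volume between
$\half\beta^{-1/2}$ and $\beta^{-1/2}$. Condition on the slices in which the two
random values of co-ordinate $\nu$ fall, and insert an independent uniform value
for every slice in between. Then $\vt_Q$ is a sum of integer mixed differences,
each confined to one slice or to two adjacent ones. The argument for
\eqn{onebox} applies to each of them, and summing gives
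$\Ex|\vt_Q|\le C\sqrt\beta\int_{\hat Q}e$.

Let $\tilde\vt$ consist of the terms with $Q=\Kube$ or $|Q|>\beta^{-1/2}$. A
given point lies in $\hat Q$ for at most $C\ell^{3s}$ boxes $Q$. Hence
$\Ex[k]\prec\ep\Sigma$ and $N\Ex\|\vt-\tilde\vt\|_1\prec\Sigma$. By Markov's
inequality some choice of the points $y_I$ satisfies both bounds of \eqn{kinks}.

\section*{Appendix C: Integrands satisfying \eqn{lind}}
Here $f$ is fixed, the constants may depend on $f$, and there is no lattice. We
show that $\|(1-P)f\|_\infty^2\prec\ep N\cV[f]$. This implies \eqn{lind},
because $\ep\prec\ell^{-a}$.

If $f$ is not constant and $\sum f_n^2/\si_n^2<\infty$, then $\cV[f]\ge c/\beta$,
and the Cauchy--Schwarz inequality gives
\begin{equation}
 \bigl|(1-P)f(x)\bigr|^2\le P(x,x)\sum_n\frac{f_n^2}{2\beta\si_n^2}
 \prec\sqrt\beta\,\cV[f]\;.
\end{equation}

Next let $f$ be the characteristic function of a set with volume strictly
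between $0$ and $1$. Let $m(y)=\int|f(x+ye_\nu)-f(x)|\,dx$, where the integral
is over the $x$ for which both points lie in $\Kube$. This function is
continuous and subadditive in $y\ge0$, and for some direction $\nu$ it does not
vanish identically. Then $m(y)\ge cy$ for small $y$. The integrand is equal to
its square, so for $y=\beta^{-1/2}$ we get
\begin{equation}
 m(y)\le C\|f-Pf\|_2^2+Cy^2\|\partial_\nu Pf\|_2^2
 \le C\|f-Pf\|_2^2+C\sum_n\frac{(Pf)_n^2}{2\beta\si_n^2}=C\cV[f]\;.
\end{equation}
Hence $\ep N\cV[f]\ge c$, whereas $\|(1-P)f\|_\infty\prec1$. If the set is a
box, Lemma~\ref{lemP} also gives $N\mu_N\prec1$, so that the bias can be dropped
from Theorem~\ref{thCLT} for the Wiener class as well.

\end{document}
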